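# Sharp Fluctuation Exponents of Bayesian Learning Curves in Correctly Specified Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The variation of the held-out log-likelihood of a Bayesian predictor from one training sample to another is studied. The model is correctly specified, and its dimension and prior are arbitrary. The information density of one object is assumed to have finite moments, as it does in every classification problem with finitely many classes. Suppose that the learning curve at the true parameter is $k^{-\alpha+o(1)}$, where $0<\alpha<1$. For prior-almost every such parameter, the mean absolute deviation of the loss, averaged over sample sizes up to $n$, is at most $n^{-(1+2\alpha)/3+o(1)}$. Under a nondegeneracy condition, which holds when likelihood ratios are bounded, it is at least $n^{-(1+\alpha)/2-o(1)}$. Both exponents, and all exponents between them, are attained in binary classification. For bounded likelihood ratios, two-sided inequalities are also proved between Bayesian versions of the variance, increment and posterior-divergence criteria for a sufficient sample size.

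Keywords and phrases: *Sufficient sample size, Bayesian inference, Learning curve, Self-averaging, Scaling law*

## 1. INTRODUCTION

A sample size is usually chosen from the expected quality of a model, but an experimenter collects only one sample. The choice is reliable if the quality obtained on that sample is close to its expectation.

**Definition 1.** *The expected excess loss, as a function of the sample size, is the **learning curve**. The deviation of the actual excess loss from this curve is the **fluctuation**.*

**Definition 2.** *The loss is **self-averaging** if its fluctuation is asymptotically negligible compared with the learning curve.*

Kiselev and Grabovoy [1] call a sample size sufficient when a criterion stays below a threshold. Their criteria include the variance $D(k)$ of the likelihood, the increment $M(k)$ of its mean, and the divergence $KL(k)$ between posteriors on samples differing by one object. The last one goes back to [2]. In [1], convergence of $M$ and $KL$ is studied for linear regression and normal posteriors, while $D$ is examined only experimentally. This leaves open how the criteria are related, and how large the fluctuation can be for a given learning curve.

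The mean behavior of the Bayesian logarithmic loss is well understood [3, 4]. In finite-dimensional models, under the conditions of [5], $k$ times the excess loss has a limit law, which is $\chi^2_d/2$ for a regular model with $d$ parameters. Power-law curves, and the problem of controlling fluctuations, are discussed in [6]. For Gaussian processes with power-law spectra, the order of the loss is found in [7].

In statistical mechanics, self-averaging is a standard working hypothesis [8]. Reeves and Pfister [9] prove concentration at most sample sizes for linear regression with independent coefficients and Gaussian design. Barbier [10] and Barbier and Panchenko [11] prove concentration of posterior overlaps after adding side observations, assuming that the free energy concentrates. These are upper bounds on an absolute scale, so they give no information once the learning curve falls below that scale.

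The present paper bounds the fluctuation from both sides in terms of the curve itself, without perturbing the model or factorizing the prior. Under a moment condition and a nondegeneracy condition, and for prior-almost every true parameter, a curve $k^{-\alpha}$ with $0<\alpha<1$ can have average fluctuation $k^{-\beta}$ only if

$$\frac{1+2\alpha}{3}\leqslant\beta\leqslant\frac{1+\alpha}{2}. \tag{1}$$

Every such pair $(\alpha,\beta)$ occurs. In terms of the effective dimension $d=k^{1-\alpha}$, the relative fluctuation ranges from the chi-square value $d^{-1/2}$ to $d^{-1/3}$.

Several ideas are borrowed. Comparing the loss with a difference quotient of the log marginal likelihood is familiar from [9–11]. Here the variance of that quotient is bounded by the local decrease of the curve. The lower bound in Theorem 1 uses a simulated object, as in sample amplification [12], and an orthogonality argument in the spirit of [13]. The examples combine a noisy version of Hutter's model [14] with standard random-coding estimates [15].

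## 2. PROBLEM STATEMENT

An object is a pair $z=(\mathbf x,y)$. A model consists of a prior $\pi$ on a parameter space $\mathbb W$ and jointly measurable densities $p(z|w)$ with respect to a $\sigma$-finite measure $\nu$. Both spaces are standard Borel. In supervised learning, the law of $\mathbf x$ is included in $\nu$, and $p(z|w)=p(y|\mathbf x,w)$. That law is arbitrary and need not be known.

Let $W\sim\pi$. Given $W=w$, the objects $Z_0,Z_1,\ldots$ are independent with density $p(\cdot|w)$. Expectation given $W=w$ is denoted by $\mathbb E_w$, and full expectation by $\mathbb E$. The training sample is $\mathfrak D_k=(Z_1,\ldots,Z_k)$, and $Z_0$ is a test object.

Let $\pi_k$ be the posterior and $q_k(z)=\int p(z|w)\,\pi_k(dw)$ the predictive density. The information density and the excess loss are

$$\iota_k=\log\frac{p(Z_0|W)}{q_k(Z_0)},\qquad R_k=\mathbb E[\iota_k\,|\,W,\mathfrak D_k]=D_{\rm KL}\big(p(\cdot|W)\,\|\,q_k\big).$$

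Put $I_k=\mathbb E\iota_k$ and $V_k=\mathbb E\iota_k^2$.

**Definition 3.** *The learning curve, the **mean absolute fluctuation** and the **average fluctuation** at $w$ are*

$$\rho_k(w)=\mathbb E_wR_k,\qquad A_k(w)=\mathbb E_w|R_k-\rho_k(w)|,\qquad F_n(w)=\frac1n\sum_{k=1}^nA_k(w).$$

**Definition 4.** *The **Bayesian sufficiency criteria** are*

$$D(k)=\mathbb E\operatorname{Var}(R_k|W),\qquad M(k)=I_k-I_{k+1},\qquad KL(k)=\mathbb E D_{\rm KL}(\pi_k\|\pi_{k+1}).$$

These differ from the criteria of [1] in three ways. The predictive density replaces the maximum likelihood fit, the log-likelihood is evaluated on the population, and the result is averaged over the prior.

Three conditions will be used. Each statement specifies which ones it needs.

**Definition 5.** *A model has **finite information moments** if $\mathbb E|\iota_0|^r<\infty$ for all $r\geqslant1$.*

The lower tail always satisfies $\mathbb P(\iota_k<-u)\leqslant e^{-u}$, because $\mathbb Ee^{-\iota_k}\leqslant1$. For $K$ classes, $\iota_0\leqslant-\log q_0(y|\mathbf x)$, so $\mathbb P(\iota_0>u)\leqslant Ke^{-u}$ and the condition holds. For regression $y=f(\mathbf x,W)+\mathcal N(0,1)$, Jensen's inequality gives $\iota_0\leqslant\frac12\int(y-f(\mathbf x,w'))^2\pi(dw')$. The condition then holds if $f(\mathbf x,W)$ has all moments.

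**Definition 6.** *Put $v_k(w)=\mathbb E_w\operatorname{Var}(\iota_k|W,\mathfrak D_k)$. The parameter $w$ is **nondegenerate** if $v_k(w)\geqslant c(w)\rho_k(w)$ for all $k$ and some $c(w)>0$.*

This holds in Gaussian process regression with bounded prior variance. Indeed, suppose that the noise variance is one, the posterior variance at $\mathbf x$ is $s$, and the posterior mean has error $\delta$. Given $\mathbf x$, the variance of $\iota_k$ is $(\delta^2+s^2/2)/(1+s)^2$, and its mean is at most $(\delta^2+s^2/2)/2$.

**Definition 7.** *A model is **$L$-bounded** if $p(z|w)\leqslant Lp(z|w')$ for all $z,w,w'$.*

An example is classification with all class probabilities at least $1/L$. If $p,q$ are mixtures of the densities of an $L$-bounded model, then $q/p\in[1/L,L]$. On this interval, $\log u$ is bi-Lipschitz and $u-1-\log u\asymp(u-1)^2$. Hence, with constants depending only on $L$,

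$$D_{\rm KL}(p\|q)\asymp D_{\rm KL}(q\|p)\asymp\int\frac{(q-p)^2}{p}\,d\nu\asymp\int p\log^2\frac pq\,d\nu\asymp\operatorname{Var}_p\log\frac pq. \tag{2}$$

In particular, an $L$-bounded model has finite information moments, and all its parameters are nondegenerate.

## 3. THE CRITERIA ARE AVERAGED OVER THE PRIOR

### 3.1. Analysis of the variance at a given sample size

The first theorem connects the three criteria. Its upper bound says that the variance is controlled by the expected gain from about $\sqrt k$ further objects.

**Theorem 1.** *In an $L$-bounded model, for every $k\geqslant1$,*

$$c\,M(k-1)^2\sum_{i=0}^{k-1}\frac1{KL(i)}\ \leqslant\ D(k)\ \leqslant\ C\sum_{j=k-1}^{k-2+\lceil\sqrt k\rceil}M(j),$$

*where $c,C>0$ depend only on $L$. The left side is read as zero if some $KL(i)$ vanishes.*

Thus the variance criterion is equivalent to a rescaled increment criterion, up to a change of threshold that does not depend on the dimension.

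**Corollary 1.** *Let the model be $L$-bounded. If $\sqrt k\,M(k-1)\leqslant\varepsilon$ for all $k>m$, then $D(k)\leqslant C\varepsilon$ for all $k>m$. If $D(k)\leqslant\varepsilon$ for all $k>m$, then $\sqrt k\,M(k-1)\leqslant C\sqrt\varepsilon$ for all $k>m$. Here $C$ depends only on $L$.*

### 3.2. Analysis of the fluctuation over a range of sample sizes

For sums over $k$, no boundedness is needed.

**Theorem 2.** *There is an absolute constant $C$ such that, in every model with $V_m<\infty$,*

$$\sum_{k>m}\frac{D(k)}{\sqrt k}\leqslant C(I_m+V_m), \tag{3}$$

*and for every $n>m$,*

$$\sum_{k=m+1}^n\mathbb EA_k(W)\leqslant Cn^{2/3}\big(I_m(I_m+V_m)\big)^{1/3}. \tag{4}$$

## 4. THE TRUE PARAMETER IS FIXED

### 4.1. Bounds for a finite sample size

Prior averages may be dominated by a few difficult parameters. The next theorem measures the fluctuation at each $w$ against its own effective dimension

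$$d_n(w)=1+\sum_{n/2<k\leqslant n}\mathbb E_w(\iota_k+\iota_k^2).$$

In an $L$-bounded model, the summands are comparable to $\rho_k(w)$.

**Theorem 3.** *There is an absolute constant $C$ such that, in every model with $V_0<\infty$ and for every $n\geqslant1$,*

$$\int\frac{\sum_{k=n+1}^{2n}A_k(w)}{d_n(w)^{2/3}}\,\pi(dw)\leqslant C.$$

In the opposite direction, a decrease of $v_k(w)$ forces the loss to fluctuate. The reason is that the marginal likelihood does not depend on the order of the objects.

**Theorem 4.** *Fix $w$ and $0\leqslant m<n$ such that $\iota_{m+1},\ldots,\iota_n$ are well defined and square integrable under $\mathbb E_w$. Suppose that*

$$\Delta=\Big(\sum_{k=m+1}^nv_k(w)\Big)^{1/2}-\big((n-m)v_n(w)\big)^{1/2}>0.$$

*Let $B\geqslant1$ satisfy $\sum_{k=m+1}^n\mathbb E_w[\iota_k^2\mathbf 1\{|\iota_k|>B\}]\leqslant\Delta^2/16$. Then, with an absolute constant $c>0$,*

$$\sum_{k=m+1}^nA_k(w)\geqslant\frac{c\,\Delta^3}{B\big(B+\sum_{k=m+1}^n\rho_k(w)\big)}.$$

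### 4.2. Power-law learning curves

The main result follows from these two bounds.

**Theorem 5.** *Let the model have finite information moments. For $\pi$-almost every $w$, the following holds. If $\rho_k(w)=k^{-\alpha+o(1)}$ for some $\alpha=\alpha(w)\in(0,1)$, then*

$$F_n(w)\leqslant n^{-(1+2\alpha)/3+o(1)}.$$

*If $w$ is also nondegenerate, then*

$$F_n(w)\geqslant n^{-(1+\alpha)/2-o(1)}.$$

*In an $L$-bounded model, the lower bound holds for every $w$ with such a learning curve.*

The finite-sample bounds also show that self-averaging begins immediately above the parametric rate $1/k$.

**Corollary 2.** *Let the model be $L$-bounded, and let $\omega_k$ be positive and nondecreasing. Suppose that $\rho_k(w)\asymp\omega_k/k$ on a set $\mathbb U$ of positive prior mass, with constants that may depend on $w$. Then*

$$\Phi_n(w)=\frac{\sum_{k=n+1}^{2n}A_k(w)}{\sum_{k=n+1}^{2n}\rho_k(w)}$$

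*tends to zero in $\pi$-measure on $\mathbb U$ if and only if $\omega_k\to\infty$.*

## 5. THE BOUNDS ARE ATTAINED

A *block model* has countably many blocks $b$, with masses $h_b$ and sizes $N_b\geqslant2$, where $\sum h_b\leqslant1/2$. The coordinates $w_b$ are independent and uniform on $\{1,\ldots,N_b\}$.

With probability $h_b$, the feature is $(b,\mathbf u)$, where $\mathbf u$ is uniform on $\{-1,1\}^{N_b}$. The label is then $u_{w_b}$, reversed with probability $1/4$. The remaining mass $h_0\geqslant1/2$ belongs to an idle block, in which the label is a fair coin. Every block model is $3$-bounded.

**Theorem 6.** *For every $\alpha\in(0,1)$ and every $\beta$ satisfying (1), there is a block model in which $\rho_k(w)\asymp k^{-\alpha}$ and $F_n(w)\asymp n^{-\beta}$ for all $w$, as $k,n\to\infty$.*

Small blocks are learned gradually and produce the exponent $(1+\alpha)/2$. A large block is learned abruptly at a random time, and a staircase of such transitions produces the exponent $(1+2\alpha)/3$.

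Block models also show that the results of Section 3 are sharp. Take one block with $h=1/2$ and $t=n$ in Lemma 3 below. Then $D(k)\geqslant c$ for $|k-n|\leqslant\sqrt n$, while $\sum_k M(k)\leqslant\log3$. Hence $\sqrt k$ cannot be replaced by $o(\sqrt k)$ in Theorem 1 or in (3).

The small blocks in the proof of Theorem 6, taken alone, give $KL(k)\asymp I_k\asymp k^{-\alpha}$ and $D(k)=O(k^{-1-\alpha})$. Then $M(k-1)\geqslant ck^{-1-\alpha}$ for infinitely many $k$, and at these sizes the lower bound in Theorem 1 has the correct order.

## 6. CONCLUSION

For correctly specified Bayesian models with finite information moments, (1) is the exact range of fluctuation exponents at prior-almost every nondegenerate parameter with a learning curve $k^{-\alpha+o(1)}$, $0<\alpha<1$. For bounded likelihood ratios, the variance criterion of sufficiency is equivalent to the increment criterion multiplied by $\sqrt k$. The results concern the predictive distribution and the logarithmic loss. They do not cover maximum likelihood fits, misspecified models, or bootstrap estimates of the criteria.

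## Appendix A: Proofs of theorems

The symbol $\|\cdot\|$ denotes the $L^2$ norm. Besides Doob's inequality and the Berry–Esseen theorem, two published results are used.

- **Efron–Stein inequality** [16, Theorem 3.1]. If $f\in L^2$ is a function of independent variables, then $\operatorname{Var}f\leqslant\sum_i\mathbb E\operatorname{Var}_if\leqslant\sum_i\mathbb E(f-f_i)^2$. Here $\operatorname{Var}_i$ is the variance in the $i$th variable, and $f_i$ is any function of the other variables.
- **Burkholder's inequality** [17, Theorem 21.1]. If a martingale starts at zero, has increments bounded by $a$, and has conditional variances summing to at most $\sigma^2$, then its fourth moment is at most $C(\sigma^4+a^4)$.

Put $\varphi(t)=e^{-t}+t-1\geqslant0$. For $B\geqslant0$ and $t\leqslant B$, one has $t^2\leqslant(2+B)\varphi(t)$. Since $\mathbb E[e^{-\iota_k}|W,\mathfrak D_k]\leqslant1$, it follows that

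$$\mathbb E[\iota_k^2\mathbf 1\{\iota_k\leqslant B\}\,|\,W,\mathfrak D_k]\leqslant(2+B)R_k. \tag{5}$$

**Lemma 1.** *Let $(\mathcal F_j)_{j\geqslant m}$ be a filtration. Let $g_j$ be $\mathcal F_{j+1}$-measurable with $\mathbb E[e^{-g_j}|\mathcal F_j]\leqslant1$, and put $\eta_j=\sum_{i=m}^{j-1}g_i$. Suppose that, for some $H\in L^2$,*

$$J_j:=\mathbb E[H|\mathcal F_j]-\eta_j\geqslant0\quad\text{for all }j\geqslant m.$$

*Put $b_j=\mathbb E[g_j|\mathcal F_j]$ and $e_j=\mathbb Eg_j^2+\mathbb E[b_jJ_j]$. Then $b_j\geqslant0$, and*

$$\Big\|\sum_{j=k}^lg_j\Big\|^2\leqslant4\sum_{j=k}^le_j\quad(m\leqslant k\leqslant l),\qquad\sum_{j\geqslant m}e_j\leqslant C\Gamma,$$

*where $\Gamma=\mathbb EH+\mathbb EH^2$ and $C$ is absolute.*

**Proof (Lemma 1).** The process $e^{-\eta_j}$ is a supermartingale, and $\eta_j\leqslant\mathbb E[H|\mathcal F_j]$. Thus $\eta_j$, $g_j$, $b_j$ and $J_j$ belong to $L^2$. Jensen's inequality gives $b_j\geqslant0$.

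Since $b_j=J_j-\mathbb E[J_{j+1}|\mathcal F_j]$, one has $\mathbb E[\sum_{i\geqslant j}b_i|\mathcal F_j]\leqslant J_j$. Expanding the square gives the classical energy estimate

$$\Big\|\sum_{j=k}^lb_j\Big\|^2\leqslant2\sum_{j=k}^l\mathbb E[b_jJ_j]. \tag{6}$$

The variables $g_j-b_j$ are orthogonal, so the first inequality follows.

For a bounded stopping time $\tau$, one has $\mathbb Ee^{-\eta_\tau}\leqslant1$ and $\mathbb E\eta_\tau\leqslant\mathbb EH$. Hence $\mathbb E\varphi(\eta_\tau)\leqslant\mathbb EH$. Writing $\eta^-=\max(-\eta,0)$, this gives

$$\|\eta_l\|^2\leqslant\mathbb EH^2+2\mathbb EH,\qquad\mathbb P\big(\sup_j\eta_j^->u\big)\leqslant\frac{\mathbb EH}{e^u-u-1}\quad(u>0).$$

Set $Y=\sup_j|\mathbb E[H|\mathcal F_j]|+(\sup_j\eta_j^--1)_+$. The tail bound and Doob's inequality give $\|Y\|^2\leqslant C\Gamma$. Also $J_j\leqslant1+Y$. For $S_l=\sum_{j=m}^{l-1}b_j$, inequality (6) yields

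$$\tfrac12\|S_l\|^2\leqslant\sum_{j=m}^{l-1}\mathbb E[b_jJ_j]\leqslant\mathbb EH+\|S_l\|\,\|Y\|.$$

Therefore $\|S_l\|^2$ and the middle sum are both at most $C\Gamma$. Finally,

$$\sum_{j=m}^{l-1}\mathbb Eg_j^2=\|\eta_l-S_l\|^2+\sum_{j=m}^{l-1}\mathbb Eb_j^2\leqslant2\|\eta_l\|^2+3\|S_l\|^2\leqslant C\Gamma.\qquad\square$$

Suppose now that $V_m<\infty$. Take $\mathcal F_j=\sigma(Z_0,\ldots,Z_j)$, $g_j=\iota_j-\iota_{j+1}$ and $H=\iota_m$. Let $\pi_j^+$ and $q_j^+$ be the posterior and the predictive density given $\mathcal F_j$. By Bayes' formula,

$$g_j=\log\frac{q_{j+1}(Z_0)}{q_j(Z_0)}=\log\frac{q_j^+(Z_{j+1})}{q_j(Z_{j+1})},\qquad J_j=\mathbb E[\iota_j|\mathcal F_j]=D_{\rm KL}(\pi_j^+\|\pi_j)\geqslant0.$$

Given $\mathcal F_j$, the object $Z_{j+1}$ has density $q_j^+$. So Lemma 1 applies, with

$$b_j=D_{\rm KL}(q_j^+\|q_j),\qquad\mathbb Eb_j=M(j)\geqslant0,\qquad\sum_{j\geqslant m}e_j\leqslant C(I_m+V_m). \tag{7}$$

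From now on, $e_j$ refers to this choice.

**Lemma 2.** *Let $V_m<\infty$, let $k>m$ and $s\geqslant1$ be integers, and put $E_{k,s}=\sum_{j=k-1}^{k+s-2}e_j$. Then*

$$D(k)\leqslant8(1+k/s^2)E_{k,s},\qquad\mathbb EA_k(W)\leqslant\frac{\sqrt{8(k+s)E_{k,s}}}{s}+2(I_k-I_{k+s-1}).$$

**Proof (Lemma 2).** All sums over $j$ run from $k$ to $k+s-1$. Put

$$\ell=\sum_j\log\frac{p(Z_{j+1}|W)}{q_j(Z_{j+1})},\qquad G=\mathbb E[\ell\,|\,W,\mathfrak D_k].$$

For $1\leqslant i\leqslant k$, define $\ell_i$ by deleting $Z_i$ from the training sample in every denominator. Then $\mathbb E[\ell_i|W,\mathfrak D_k]$ does not depend on $Z_i$. Let $P$ denote conditional densities after integrating out $W$. The chain rule and Bayes' formula give

$$\ell_i-\ell=\log\frac{P(Z_{k+1},\ldots,Z_{k+s}\,|\,\mathfrak D_k)}{P(Z_{k+1},\ldots,Z_{k+s}\,|\,\mathfrak D_k\setminus Z_i)}=\log\frac{P(Z_i\,|\,\mathfrak D_{k+s}\setminus Z_i)}{P(Z_i\,|\,\mathfrak D_k\setminus Z_i)}.$$

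By exchangeability, this has the law of $\iota_{k-1}-\iota_{k+s-1}$. The Efron–Stein inequality given $W$, Jensen's inequality and Lemma 1 imply

$$\mathbb E\operatorname{Var}(G|W)\leqslant4kE_{k,s}. \tag{8}$$

Next, $t_j=\log[q_j(Z_{j+1})/q_k(Z_{j+1})]$ has the law of $\iota_k-\iota_j$, so $\|t_j\|^2\leqslant4E_{k,s}$. Moreover,

$$sR_k=G+\mathbb E\Big[\sum_jt_j\,\Big|\,W,\mathfrak D_k\Big]. \tag{9}$$

Thus $s\sqrt{D(k)}\leqslant2(\sqrt k+s)\sqrt{E_{k,s}}$, which proves the first inequality.

For the second, put $c_j=\mathbb E[t_j|\mathfrak D_j]=D_{\rm KL}(q_j\|q_k)$. The variables $t_j-c_j$ are orthogonal, so $\|\sum_j(t_j-c_j)\|^2\leqslant4sE_{k,s}$. The sum $\sum_jc_j$ is nonnegative and has mean at most $s(I_k-I_{k+s-1})$. Insert this decomposition into (9) and center each of the three terms given $W$. Together with (8), this gives

$$s\,\mathbb EA_k(W)\leqslant2(\sqrt k+\sqrt s)\sqrt{E_{k,s}}+2s(I_k-I_{k+s-1}).\qquad\square$$

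**Proof (Theorem 1).** By (2), $\mathbb E[g_j^2|\mathcal F_j]\leqslant Cb_j$. Also $J_j\leqslant\log L$, so $e_j\leqslant CM(j)$. Lemma 2 with $m=0$ and $s=\lceil\sqrt k\rceil$ gives the upper bound.

For the lower bound, put

$$\psi_i=\frac{q_{i-1}(Z_i)}{p(Z_i|W)}-1,\qquad1\leqslant i\leqslant k.$$

Given $W$, these are martingale differences, so they are orthogonal. Bayes' formula gives $KL(i-1)=\mathbb ED_{\rm KL}(q_{i-1}\|p(\cdot|W))$. Hence $\|\psi_i\|^2\asymp KL(i-1)$ by (2).

The quantity $\mathbb E[R_k(1+\psi_i)]$ is the expected loss when $Z_i$ is replaced by an object simulated from $q_{i-1}$. The resulting predictor $q$ uses only $k-1$ real objects and independent randomization. If $q'$ is the predictive density based on those objects, the expected loss of $q$ equals $I_{k-1}+\mathbb ED_{\rm KL}(q'\|q)\geqslant I_{k-1}$. Therefore

$$\mathbb E[(R_k-\rho_k(W))\psi_i]\geqslant I_{k-1}-I_k=M(k-1)\geqslant0.$$

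Bessel's inequality gives $D(k)\geqslant M(k-1)^2\sum_i\|\psi_i\|^{-2}$. $\square$

**Proof (Corollary 1).** In the first case, the upper sum in Theorem 1 has at most $2\sqrt k$ terms, each at most $\varepsilon/\sqrt k$. In the second, use the lower bound and $KL(i)\leqslant\log L$. If some $KL(i)$ with $i<k$ vanishes, then $I_i=0$ and $M(k-1)=0$. $\square$

**Proof (Theorem 2).** Lemma 2 with $s=\lceil\sqrt k\rceil$ gives $D(k)\leqslant16E_{k,s}$. A given $e_j$ occurs only if $k\leqslant j+1<k+\sqrt k$. There are at most $2\sqrt{j+1}$ such $k$, and each is at least $(j+1)/2$. Thus (3) follows from (7).

For (4), put $\Gamma=I_m+V_m$. The left side is at most $2nI_m$, so assume that $I_m>0$ and set $s_0=(n^2\Gamma/I_m^2)^{1/3}$. If $s_0>n$, the bound $2nI_m\leqslant2s_0I_m$ already proves (4). Otherwise, take $s=\lceil s_0\rceil\leqslant n$ for every $k$. Then

$$\sum_{k>m}E_{k,s}\leqslant Cs\Gamma,\qquad\sum_{k>m}(I_k-I_{k+s-1})\leqslant(s-1)I_m.$$

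By Lemma 2 and the Cauchy–Schwarz inequality, the left side of (4) is at most $Cn\sqrt{\Gamma/s_0}+2s_0I_m$. Both terms have the required order. $\square$

**Proof (Theorem 3).** By Lemma 1, all $V_k$ are finite, so $d_n(w)<\infty$ almost everywhere. Put $\mathbb W_j=\{w:2^j\leqslant d_n(w)<2^{j+1}\}$ for $j\geqslant0$.

Fix $j$ with $\pi(\mathbb W_j)=e^{-\lambda}>0$. A tilde marks the model with prior $\pi(\cdot|\mathbb W_j)$. Set

$$\delta_k=\log\frac{\tilde q_k(Z_{k+1})}{q_k(Z_{k+1})}.$$

Then $\tilde{\mathbb E}[e^{-\delta_k}|\mathfrak D_k]\leqslant1$. The partial sums of $\delta_k$ are logarithms of ratios of marginal likelihoods, so they are at most $\lambda$. Lemma 1 with $H=\lambda$ gives $\tilde{\mathbb E}\delta_k\geqslant0$ and

$$\sum_k\tilde{\mathbb E}\delta_k\leqslant\lambda,\qquad\sum_k\tilde{\mathbb E}\delta_k^2\leqslant C(1+\lambda^2). \tag{10}$$

In the tilde model, $\iota_k-\tilde\iota_k$ has the law of $\delta_k$. Hence

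$$\tilde I_k+\tilde V_k\leqslant2\tilde{\mathbb E}(\iota_k+\iota_k^2)+2\tilde{\mathbb E}\delta_k^2.$$

Summing over $n/2<k\leqslant n$ shows that some $m$ in this range satisfies $n(\tilde I_m+\tilde V_m)\leqslant C(2^j+\lambda^2)$. By (4) and the monotonicity of $\tilde I_k$,

$$\sum_{k=n+1}^{2n}\tilde{\mathbb E}\tilde A_k(W)\leqslant C(2^j+\lambda^2)^{2/3},\qquad\sum_{k=n+1}^{2n}\tilde I_k\leqslant C(2^j+\lambda^2). \tag{11}$$

It remains to compare the two losses. One has

$$R_k-\tilde R_k=D_{\rm KL}(\tilde q_k\|q_k)+\int\big(p(\cdot|W)-\tilde q_k\big)\log\frac{\tilde q_k}{q_k}\,d\nu.$$

Factor $p-\tilde q=(\sqrt p-\sqrt{\tilde q})(\sqrt p+\sqrt{\tilde q})$, and use $\int(\sqrt p-\sqrt{\tilde q})^2d\nu\leqslant D_{\rm KL}(p\|\tilde q)$. The Cauchy–Schwarz inequality gives

$$\tilde{\mathbb E}|R_k-\tilde R_k|\leqslant\tilde{\mathbb E}\delta_k+2\big(\tilde I_k\,\tilde{\mathbb E}\delta_k^2\big)^{1/2}.$$

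Since $A_k(w)\leqslant\tilde A_k(w)+2\mathbb E_w|R_k-\tilde R_k|$, inequalities (10) and (11) imply

$$\sum_{k=n+1}^{2n}\tilde{\mathbb E}A_k(W)\leqslant C2^{2j/3}+C2^{j/2}(1+\lambda^2).$$

Multiply by $e^{-\lambda}2^{-2j/3}$. The contribution of $\mathbb W_j$ to the integral is then at most $C\pi(\mathbb W_j)+C2^{-j/6}$. Summation over $j$ completes the proof. $\square$

**Proof (Theorem 4).** All expectations and norms are taken given $W=w$, and all sums run over $m<k\leqslant n$. Put

$$\xi_k=\log\frac{p(Z_{k+1}|w)}{q_k(Z_{k+1})},\qquad S=\sum R_k,\qquad X=\sum(\xi_k-R_k).$$

Let $\mu=\mathbb ES$ and $\mathcal A=\sum A_k(w)$. Then $\mathbb E|S-\mu|\leqslant\mathcal A$. Since $X$ is a sum of martingale differences, $\|X\|^2=\sum v_k(w)$.

By the chain rule, $S+X=\sum\xi_k$ is a symmetric function of $Z_{m+2},\ldots,Z_{n+1}$. Only $\xi_n$ depends on $Z_{n+1}$. Put $Y=S+X-\mathbb E[S|\mathfrak D_{m+1}]$. The Efron–Stein inequality given $\mathfrak D_{m+1}$ shows that $\|Y\|^2\leqslant(n-m)v_n(w)$. Consequently,

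$$\|X\|-\|Y\|\geqslant\Delta,\qquad\mathbb E|X-Y|\leqslant2\mathcal A. \tag{12}$$

A truncation converts this gap in $L^2$ into a gap in $L^1$. Let $\xi_k'$ be $\xi_k\mathbf 1\{|\xi_k|\leqslant B\}$ minus its mean given $\mathfrak D_k$. Then $|\xi_k'|\leqslant2B$, and its conditional variance is at most $3BR_k$ by (5). Define the martingale sum

$$X'=\sum\xi_k'\,\mathbf 1\{R_{m+1}+\dots+R_k\leqslant2\mu\}.$$

Since $\mathbb E[S\mathbf 1\{S>2\mu\}]\leqslant2\mathbb E(S-\mu)_+\leqslant\mathcal A$, orthogonality gives

$$\|X-X'\|\leqslant\Delta/4+\sqrt{3B\mathcal A}.$$

Burkholder's inequality gives $\|(X')^2\|\leqslant C_1B(B+\mu)$, with an absolute constant $C_1\geqslant1$.

Set $T=4C_1B(B+\mu)/\Delta$. By (5), $\Delta^2\leqslant3B\mu+\Delta^2/16$. Thus $\Delta\leqslant B+\mu$ and $T\geqslant3B$. Let $f$ be the projection onto $[-T,T]$. It is $1$-Lipschitz and satisfies

$$|f(x)|\leqslant|x|,\qquad|x-f(x)|\leqslant x^2/T,\qquad|f(x)-f(y)|^2\leqslant2T|x-y|.$$

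Apply the triangle inequality along $X,\ X',\ f(X'),\ f(X),\ f(Y)$, and use (12):

$$\Delta\leqslant2\|X-X'\|+\frac{\|(X')^2\|}{T}+2\sqrt{T\mathcal A}\leqslant\frac{3\Delta}4+4\sqrt{T\mathcal A}.$$

Hence $\mathcal A\geqslant\Delta^2/(256T)$, as required. $\square$

**Proof (Theorem 5).** The variables $-\iota_k$ and $\iota_k-\iota_0$ both have exponential moment at most one. Hence $\sup_k\mathbb E|\iota_k|^r<\infty$ for every $r$. Summing with weights $k^{-2}$ shows that, for almost every $w$,

$$\mathbb E_w|\iota_k|^r\leqslant C(w,r)k^2\quad\text{for all integers }k,r\geqslant1. \tag{13}$$

Similarly, sum Theorem 3 over $n=2^i$ with weights $(i+1)^{-2}$. For almost every $w$,

$$\sum_{k=n+1}^{2n}A_k(w)\leqslant C(w)(i+1)^2d_n(w)^{2/3}\quad\text{for all }n=2^i. \tag{14}$$

Fix such a $w$ with $\rho_k(w)=k^{-\alpha+o(1)}$. For any $\varepsilon>0$, apply (5) with $B=k^\varepsilon$ and (13) with large $r$. This gives $\mathbb E_w\iota_k^2\leqslant(2+k^\varepsilon)\rho_k(w)+O(1/k)$. Thus $\mathbb E_w\iota_k^2\leqslant k^{-\alpha+o(1)}$ and $d_n(w)\leqslant n^{1-\alpha+o(1)}$. Summing (14) proves the upper bound.

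If $w$ is nondegenerate, then $v_k(w)=k^{-\alpha+o(1)}$, and so

$$\Sigma_n:=\sum_{k=1}^nv_k(w)=n^{1-\alpha+o(1)}.$$

Fix $\varepsilon\in(0,1)$. For large $n$, some $l\in(n^{1-\varepsilon},n]$ satisfies $lv_l(w)\leqslant(1-\alpha/2)\Sigma_l$. Otherwise $\Sigma_{l-1}\leqslant\big(1-(1-\alpha/2)/l\big)\Sigma_l$ throughout this range. The sum would then grow by a factor at least $cn^{\varepsilon(1-\alpha/2)}$ over the range, whereas it grows by $n^{\varepsilon(1-\alpha)+o(1)}$.

Apply Theorem 4 to $0<k\leqslant l$ with $B=n^\varepsilon$. Here $\Delta\geqslant(\alpha/4)\sqrt{\Sigma_l}\to\infty$, and the sum of tail terms tends to zero by (13). Therefore, for large $n$,

$$nF_n(w)\geqslant n^{-2\varepsilon}l^{(1-\alpha)/2-o(1)}\geqslant n^{(1-\alpha)/2-3\varepsilon}.$$

This proves the lower bound. It uses (13) but not (14), and in an $L$-bounded model (13) holds for every $w$. $\square$

**Proof (Corollary 2).** On $\mathbb U$, relation (2) gives $d_n(w)\leqslant C(w)\omega_n$. The denominator of $\Phi_n(w)$ is at least $c(w)\omega_n$. By Theorem 3, $\Phi_n(w)\leqslant C(w)\omega_n^{-1/3}X_n(w)$, where $\int X_n\,d\pi\leqslant C$. This proves convergence when $\omega_n\to\infty$.

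If $\omega_k$ is bounded, then $v_k(w)\asymp\rho_k(w)\asymp1/k$. Apply Theorem 4 with $n=2^rm$ and $B=\max(1,\log L)$. For sufficiently large $r=r(w)$, one has $\Delta\geqslant1$ for all $m\geqslant1$, while $\sum_{k=m+1}^n\rho_k(w)$ is bounded in $m$. Hence

$$\sum_{i=0}^{r-1}\Phi_{2^im}(w)\geqslant c(w)>0\quad\text{for all }m\geqslant1.$$

Both $r(w)$ and $1/c(w)$ are bounded on some subset of $\mathbb U$ of positive mass. This excludes convergence to zero in measure. $\square$

In a block model, the posterior factorizes, and $R_k=\sum_bh_br_{b,k}$. Here $r_{b,k}$ is the excess loss within block $b$, and it depends only on the training objects in that block. By symmetry, the laws of these variables given $W=w$ do not depend on $w$.

Let $\epsilon_{b,k}$ be the posterior mass of the wrong values of $w_b$. The coordinates of $\mathbf u$ are orthonormal. The mean squared error of the predicted label mean therefore lies between $\epsilon_{b,k}^2/4$ and $\epsilon_{b,k}^2/2$. By (2),

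$$r_{b,k}\asymp\epsilon_{b,k}^2. \tag{15}$$

Put $\kappa=\frac34\log\frac32+\frac14\log\frac12>0$.

**Lemma 3.** *Consider a block $b$ of mass $h$ and size $N$ in a block model. With absolute positive constants $c,C,C_0$:*

*(a) $\mathbb Er_{b,k}\leqslant C\sqrt N e^{-ckh}$;*

*(b) if $N=\lceil e^{\kappa ht}\rceil$, $ht\geqslant C_0$ and $|k-t|\leqslant\sqrt{t/h}$, then $A_k(w)\geqslant ch$ for every $w$.*

**Proof (Lemma 3).** For $1\leqslant a\leqslant N$, let $\mathcal L_a=\prod(1+yu_a/2)$, with the product over the training objects in the block. The posterior weights are proportional to $\mathcal L_a$. Put $\Lambda=\log\mathcal L_{w_b}$.

Given the block memberships and $\Lambda$, each wrong $\mathcal L_a$ has mean one. Thus

$$\mathbb E[\epsilon_{b,k}\,|\,\Lambda]\leqslant\min(1,Ne^{-\Lambda}). \tag{16}$$

Also, for $x>0$,

$$\mathbb P(\epsilon_{b,k}<1/2,\ \Lambda\leqslant\log N-x)\leqslant e^{-x}. \tag{17}$$

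To see this, write the probability as $N^{-1}\sum_a\mathbb E^0[\mathcal L_a\mathbf 1_{\Omega_a}]$. Here $\mathbb E^0$ corresponds to fair labels, and $\Omega_a$ is the event that $a$ has posterior mass above $1/2$ and $\mathcal L_a\leqslant Ne^{-x}$. These events are disjoint, which gives (17). Both (16) and (17) also hold given the block memberships and the data in other blocks.

(a) Direct calculation gives $\mathbb Ee^{-\Lambda/2}=(1-ch)^k$, where $c=1-\frac34\sqrt{2/3}-\frac14\sqrt2>0$. Now use (15), (16) and $\min(1,x)\leqslant\sqrt x$.

(b) Fix $w$. Let $\mathcal G$ record the indices and values of the training objects outside $b$ and the idle block. Every term of $R_k$ except $hr_{b,k}$ is $\mathcal G$-measurable.

The number $T$ of remaining objects is binomial with parameters $k$ and $h+h_0$. With probability at least $3/4$, it satisfies $|T-k(h+h_0)|\leqslant\sqrt k$. Given $\mathcal G$, the variable $\Lambda$ is a sum of $T$ bounded i.i.d. terms, each with mean $\kappa h/(h+h_0)$ and variance comparable to $h$. On the stated event,

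$$\mathbb E[\Lambda|\mathcal G]=\log N+O(\sqrt{ht}),\qquad\operatorname{Var}(\Lambda|\mathcal G)\asymp ht.$$

For large $C_0$, the Berry–Esseen theorem shows that each of the events $\Lambda\geqslant\log N+\sqrt{ht}$ and $\Lambda\leqslant\log N-\sqrt{ht}$ has conditional probability at least an absolute constant $c>0$.

By (15)–(17), after increasing $C_0$, each of the events $r_{b,k}\leqslant c_1$ and $r_{b,k}\geqslant2c_1$ has conditional probability at least $c/2$, for an absolute $c_1>0$. On at least one of them, $|R_k-\rho_k(w)|\geqslant c_1h/2$. Averaging over $\mathcal G$ proves (b). $\square$

**Proof (Theorem 6).** Put $a=(3\beta-1)/2$, so that $\alpha\leqslant a<1$. Use two families of blocks.

- *Small blocks* have size $2$ and masses $h_j=c_0j^{-1/(1-\alpha)}$, $j\geqslant1$.
- *Large blocks* are arranged in levels $n=2^i$, $i\geqslant i_0$. Level $n$ has $s_n=\lfloor n^{(1-\beta)/2}\rfloor$ blocks of mass $h=n^{-\beta}$. Their sizes are $\lceil e^{\kappa ht_l}\rceil$, where $t_l=n+(l-\frac12)n/s_n$ and $1\leqslant l\leqslant s_n$.

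Level $n$ has total mass at most $n^{-a}$. Choose $c_0$ small and $i_0$ large, so that the total mass is at most $1/2$ and $n^{1-\beta}\geqslant C_0$ at every level. Write $R_k=R_k'+R_k''$ for the contributions of the small and large blocks.

*The learning curve.* A small block containing no training objects has $\epsilon_{b,k}=1/2$. By (15) and Lemma 3(a),

$$c\sum_jh_j(1-h_j)^k\leqslant\mathbb ER_k'\leqslant C\sum_jh_je^{-ckh_j}.$$

Both sums have order $k^{-\alpha}$.

Level $n$ always contributes at most $Cn^{-a}$ to $\mathbb ER_k''$. If $k/n$ exceeds a suitable constant, Lemma 3(a) and $h\geqslant1/n$ improve this to $Cn^{-a}e^{-ck/n}$. Summing over the levels gives $\mathbb ER_k''=O(k^{-a})$. Hence $\rho_k(w)\asymp k^{-\alpha}$.

*The lower bound on the fluctuation.* At level $n$, every $k\in(n,2n]$ lies within $n/(2s_n)\leqslant\sqrt{n/h}$ of some $t_l\geqslant n$. Lemma 3(b) gives $A_k(w)\geqslant ck^{-\beta}$ for all large $k$.

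*The upper bound on the fluctuation.* Adding an object affects only its own block, and multiplies $\epsilon_{b,k}$ by at most $3$. The Efron–Stein inequality, (15) and Lemma 3(a) give

$$\operatorname{Var}(R_k'|W)\leqslant Ck\sum_jh_j^3e^{-ckh_j}=O(k^{-1-\alpha})=O(k^{-2\beta}).$$

The variable $R_k''$ is the loss in the block model obtained by merging all small blocks into the idle block. In that model, $I_n+V_n=O(n^{-a})$ by (2). Inequality (4) gives

$$\sum_{k=n+1}^{2n}\mathbb E|R_k''-\mathbb ER_k''|=O(n^{2(1-a)/3})=O(n^{1-\beta}).$$

Since $\beta<1$, summing over dyadic ranges and adding the two contributions gives $F_n(w)=O(n^{-\beta})$. $\square$
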